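# The Price of Never Merging in Progressive State Space Disaggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive disaggregation solves a Markov Decision Process on a partition whose regions are split but never merged. We bound the worst-case number of regions over all rules that see the transitions only through the probabilities of entering the current regions. Rewards lie in $[0,1]$, the horizon is $H=1/(1-\gamma)$, and the optimal value must vary by at most $H/4$ on each region. Four regions always suffice, and an algorithm that may merge needs only $O(H)$.

We prove that without merging $2^{\Omega(\sqrt H)}$ regions are necessary, even for deterministic transitions and randomized rules. For deterministic transitions we give a rule that uses $2^{O(\sqrt H\log H)}$ regions on any number of states. In that case $\sqrt H$ merge steps are also necessary and sufficient, up to a logarithmic factor, to keep the number of regions polynomial in $H$.

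With stochastic transitions, every non-randomized rule can be forced to create $\Omega(|\mathcal S|/\log|\mathcal S|)$ regions when $H=O(\log^2|\mathcal S|)$. Our upper bound for these models is $2^{O(H)}$, which leaves a gap. For deterministic two-player games and non-randomized rules, the answer is $2^{\Theta(H)}$.

## Introduction

Grouping the states of a Markov Decision Process (MDP) by optimal value gives a small abstraction, but computing this grouping requires the solution. Forghieri et al. (2024) proposed to build the abstraction during the computation. Their method starts from one region and slices regions according to Bellman backups of piecewise constant functions. Unlike the adaptive methods they compare with, it keeps every distinction it has made. It converges, and it is fast when few regions appear. Their analysis, however, bounds the number of regions only by the number of states.

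This leaves open whether some better splitting rule always finds a small abstraction. A rule could split one region at a time, postpone a split, choose other aggregation weights, or solve optimistic and pessimistic abstract models.

We show that no such choice suffices as long as the transitions are seen only through the current regions. Some MDP always requires exponentially many regions in the square root of the horizon, even at a constant relative accuracy. For deterministic transitions we match this exponent up to a logarithmic factor, with an algorithm designed for shortest-path-like models. The two results together also tell us how often regions must be merged on these models.

We first define the class of algorithms and prove the lower bounds. We then present two progressive algorithms, one for deterministic transitions and one for the general case. Finally, we compare the bounds and count merge steps.

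**Related Works** Error bounds for a given aggregation are due to Tsitsiklis and Van Roy (1996) and Abel et al. (2016), among others. The adaptive methods of Bertsekas and Castañon (1989) and Chen et al. (2021) regroup the states repeatedly, by residual or by value. Refinement without merging underlies model minimization (Dean and Givan 1997) and the method of Forghieri et al. (2024), which is the closest work. Tagorti et al. (2013) observed that refining can worsen an approximation. For adaptive finite elements, by contrast with our result, coarsening is not needed to obtain optimal rates (Stevenson 2007).

Berkholz et al. (2017) and Groote et al. (2023) prove lower bounds for whole classes of partition refinement algorithms, and our definition is in their spirit. They show a logarithmic overhead in the work needed to reach a prescribed exact partition. We bound the size of an approximate partition that the algorithm is free to choose. Our proofs use a resisting adversary, as in Nemirovski and Yudin (1983). Our algorithm for deterministic transitions adapts the square-root trade-off of Goldberg's (1995) scaling method for shortest paths, together with the buckets of Dial (1969).

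## Problem Setup

**Markov Decision Processes** We consider a finite MDP $\langle\mathcal S,\mathcal A,T,R,\gamma\rangle$ with $R(s,a)\in[0,1]$ and $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. The optimal value $V^*\in[0,H]^{\mathcal S}$ is the fixed point of

$$(\mathcal T^*V)(s)=\max_a\Big(R(s,a)+\gamma\sum_{s'}T(s,a,s')V(s')\Big).$$

This operator is monotone and satisfies $\mathcal T^*(V+c)=\mathcal T^*V+\gamma c$ for constants $c$. If $\mathcal T^*U\le U$, then $V^*\le U$ (Puterman 2014). The MDP is *deterministic* if each pair $(s,a)$ has a single successor $f(s,a)$.

We also consider *deterministic games*. After the action $a$, an opponent picks $b\in\{1,2\}$, so that

$$(\mathcal T^*V)(s)=\max_a\min_b\big(R(s,a,b)+\gamma V(f(s,a,b))\big).$$

Rewards again lie in $[0,1]$, and the properties above still hold.

**State Abstraction** A partition $\mathcal P$ of $\mathcal S$ has a membership matrix $\phi$. The product $T\cdot\phi$ lists the probability of entering each region, from every ground state and under every action.

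**Definition 1** (Accuracy). *A partition is $\epsilon$-accurate if $\max_XV^*-\min_XV^*\le\epsilon$ for each of its regions $X$.*

Any partition that supports a piecewise constant function within $\epsilon/2$ of $V^*$ is $\epsilon$-accurate. An $\epsilon$-accurate partition with at most $\lceil H/\epsilon\rceil$ regions always exists.

**Definition 2** (Aggregation algorithm). *An aggregation algorithm is given $\mathcal S$, $\mathcal A$, $R$ and $\gamma$, and produces partitions $\mathcal P_0=\{\mathcal S\},\mathcal P_1,\dots$ After producing $\mathcal P_t$, it receives $T\cdot\phi_t$ (in a game, the region of every successor). The next partition may be any function of everything received so far.*

*A step is a merge step if $\mathcal P_{t+1}$ does not refine $\mathcal P_t$. The algorithm is progressive if it has no merge step.*

Time and memory are unlimited, and an algorithm that stops is regarded as repeating its last partition. Algorithms are non-randomized unless stated otherwise.

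The matrix $T\cdot\phi_t$ determines every backup of every piecewise constant function, and the abstract MDP for every choice of weights. The value iteration and $Q$-value iteration algorithms of Forghieri et al. (2024) are therefore progressive. Methods that read individual transitions, or that use a known geometric or factored structure, are outside the definition.

**Unrestricted Merging** Regrouping by value, as in Chen et al. (2021), gives a baseline. Start from $V=0$, round each backup down to a multiple of $\epsilon/(2H)$, and take the level sets of $V$ as regions. After $t$ steps, $0\le V^*-V\le\gamma^tH+\epsilon/2$. There are never more than $2H^2/\epsilon+1$ regions, which is $8H+1$ when $\epsilon=H/4$.

## Lower Bounds on the Number of Regions

The adversary changes the model while the algorithm runs. A *redirection inside $X$* replaces the target of a transition by another state, where both the old and the new target belong to $X$.

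**Proposition 1.** *Suppose a progressive algorithm produces $\mathcal P_0,\dots,\mathcal P_{t+1}$ on a model. It produces the same partitions after any redirections inside regions of $\mathcal P_t$.*

*Proof.* For $i\le t$, each region of $\mathcal P_t$ lies in a region of $\mathcal P_i$. The information received at step $i$ is therefore unchanged, and the claim follows by induction on $i$. □

**Deterministic Transitions** We now state the main lower bound.

**Theorem 1** (Exponential Lower Bound). *Let $k\ge1$, $H\ge4(k+2)^2$ and $K_k=2^k/(5\sqrt k)$. For every progressive algorithm there is a deterministic MDP with $(k+2)4^k$ states and $k+2$ actions on which the algorithm produces no $H/4$-accurate partition with at most $K_k$ regions.*

The idea is to maintain rewarding paths whose two ends lie in the same region. Such a path could be a cycle without the algorithm knowing, so the algorithm must separate its ends. When it does, the adversary joins paths end to end, and the same difficulty reappears in both new regions.

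Let $\ell=k+1$. The initial MDP consists of $4^k$ disjoint directed paths with $\ell$ edges each. One action follows the path with reward 1, except at the last state, where it is a self-loop with reward 0. The other $k+1$ actions are self-loops with reward 0, which we call *spare*. We only ever redirect spare loops, and rewards never change.

**Definition 3** (Valid family). *A couple is an ordered pair of states $(u,v)$ with an integer depth $d\ge0$. A family of couples is valid for a partition if each couple satisfies the following conditions.*

1. *The states $u$ and $v$ lie in the same region.*
2. *Once self-loops are deleted, the connected component of $u$ in the transition graph is an oriented tree. It contains no other couple.*
3. *There is a directed path from $u$ to $v$ with $\ell+d$ edges, exactly $\ell$ of which have reward 1.*
4. *Every walk from $u$ has undiscounted total reward at most $(d+1)\ell$.*
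5. *Each of $u$ and $v$ has at least $k+1-d$ spare loops.*

*In addition, the sum of $4^d$ over the couples of any one region must be at most $4^k$.*

In particular, all depths are at most $k$. The ends of the initial paths, with depth 0, form a valid family for $\{\mathcal S\}$. If $m_X$ is the number of couples in region $X$, we define the potential

$$\Phi=\sum_X\sqrt{m_X}.$$

Initially $\Phi=2^k$.

**Proposition 2.** *Suppose a family is valid and a region $X$ is split in two. After redirections inside $X$, there is a valid family for the new partition whose potential is smaller by at most $\sqrt{6(k+1)}$.*

*Proof.* We first describe how to *link* two couples $(u_1,v_1)$ and $(u_2,v_2)$ of $X$ with the same depth $d$. Since $d\le k$, the state $v_1$ has a spare loop. We redirect it to $u_2$ and obtain

$$u_1\rightsquigarrow v_1\to u_2\rightsquigarrow v_2.$$

This joins two trees by one edge of reward 0, so the new component is a tree. Both $(u_1,u_2)$ and $(v_1,v_2)$ satisfy conditions 3 and 5 with depth $d+1$.

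They also satisfy condition 4. A walk from $u_1$ that avoids the new edge earns at most $(d+1)\ell$. A walk that uses it earns exactly $\ell$ before crossing, because the path from $u_1$ to $v_1$ is unique, and at most $(d+1)\ell$ afterwards. Every walk from $v_1$ is a suffix of a walk from $u_1$. We may thus replace the two couples by either one of the two new pairs.

Now consider the split. We keep the couples that lie entirely on one side, say $a$ on the first side and $b$ on the second. We classify the others by their depth and by the side containing $u$. There are at most $2(k+1)$ classes. In each class we form groups of four and discard at most three leftover couples. Let $q$ be the total number of groups and $e\le6(k+1)$ the number of discarded couples.

In each group we link the first two couples and keep $(u_1,u_2)$. We link the last two and keep $(v_3,v_4)$. Each side receives one couple of depth $d+1$ in exchange for four couples of depth $d$ in $X$. The sum of $4^d$ on either side is therefore at most what it was in $X$, and the new family is valid.

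Finally, $m_X=a+b+4q+e$, and

$$\big(\sqrt{a+q}+\sqrt{b+q}\big)^2=a+b+2q+2\sqrt{(a+q)(b+q)}\ge a+b+4q.$$

The two sides contribute at least $\sqrt{m_X-e}\ge\sqrt{m_X}-\sqrt e$ to the potential. □

*Proof of Theorem 1.* We may assume $K_k\ge1$. Run the algorithm on the initial MDP. Whenever it passes from $\mathcal P_t$ to a partition $\mathcal P_{t+1}$ with at most $K_k$ regions, write this refinement as a sequence of splits in two. Apply Proposition 2 to each split before revealing $T\cdot\phi_{t+1}$. All redirections are inside regions of $\mathcal P_t$. By Proposition 1, the run so far is also the run on the modified MDP.

Let $\mathcal P$ be the last partition with at most $K_k$ regions, and let $K$ be its size. It results from $K-1$ splits. Since $1+\sqrt{6(k+1)}\le5\sqrt k$,

$$\Phi\ge2^k-(K-1)\sqrt{6(k+1)}>K.$$

Some region therefore contains two couples $(u,v)$ and $(u',v')$. Redirect a spare loop of $v$ to $u$. By Proposition 1, $\mathcal P$ is still the last partition of the run with at most $K_k$ regions.

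The state $u$ now lies on a cycle of length $L\le\ell+k+1=2\ell$ that carries $\ell$ unit rewards. Using $\gamma^L\ge1-L/H$, we get

$$V^*(u)\ge\frac{\ell\gamma^L}{1-\gamma^L}\ge\ell\Big(\frac HL-1\Big)\ge\frac H2-\ell.$$

The component of $u'$ is unchanged, so $V^*(u')\le\ell^2$ by condition 4. Hence

$$V^*(u)-V^*(u')\ge H/2-(k+1)(k+2)>H/4.$$

Neither $\mathcal P$ nor any earlier partition is $H/4$-accurate. □

**Randomized Rules** The adversary above reacts to the algorithm. With many more states, the same behavior occurs in an MDP fixed in advance.

**Corollary 1.** *Let $k$, $H$ and $K_k$ be as in Theorem 1. For every randomized progressive algorithm there is a deterministic MDP on which, with probability at least $0.99$, the algorithm produces no $H/4$-accurate partition with at most $K_k$ regions.*

*Proof.* Let $\mathcal F$ be the finite set of deterministic MDPs with the states, actions and rewards used above. Take the disjoint union of $n$ independent uniform members of $\mathcal F$, and fix the random bits of the algorithm. A repeated partition reveals nothing new, so we delete repetitions. At most $K_k$ partitions then have at most $K_k$ regions.

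For each copy, simulate the adversary of Theorem 1 against the restrictions of these partitions to that copy. Call the copy *faithful* at step $t$ if its rows of $T\cdot\phi_t$ agree with those of the adversary's current MDP. All copies are faithful at step 0.

Condition on the matrices revealed up to step $t$. The next partition is then determined. The copies are independent, and each is uniform among the members of $\mathcal F$ that agree with its rows. For a faithful copy, the adversary's next MDP is such a member. The copy therefore stays faithful with probability at least $1/|\mathcal F|$. Likewise, at the last step it equals the adversary's final MDP with probability at least $1/|\mathcal F|$.

The number of copies equal to their adversary's final MDP thus dominates a binomial variable with parameters $n$ and $|\mathcal F|^{-K_k}$. For large $n$ it is positive with probability at least $0.99$, whatever the random bits. One such copy makes the partition inaccurate. Averaging over the random bits and then fixing the best union gives the result. □

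**Stochastic Transitions and Games** Theorem 1 forces about $\sqrt{|\mathcal S|}/\log|\mathcal S|$ regions. When actions may have two successors, the adversary loses far fewer couples and can force $\Omega(|\mathcal S|/\log|\mathcal S|)$ regions.

**Theorem 2** (Almost Complete Disaggregation). *Let $k\ge1$. For every progressive algorithm there is a model with $2^{k+1}+1$ states and $k+2$ actions on which the algorithm produces no $H/4$-accurate partition with at most $2^k/(6k+7)$ regions, in each of the following cases:*

1. *$H\ge16(k+1)^2$, and the model is an MDP with at most two successors per action;*
2. *$H\ge8(k+1)$, and the model is a deterministic game.*

*Proof.* There is one absorbing state $z_0$. Each action of any other state has an ordered pair of targets $(x,y)$, and its value is $g(V^*(x),V^*(y))$ for a fixed function $g$.

In the MDP, the action has reward 0 and reaches $y$ with probability $p=H^{-1/2}$, and $x$ otherwise. The state $z_0$ earns 1 per step. We have and set

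$$g(\alpha,\alpha')=\gamma\big((1-p)\alpha+p\alpha'\big),\qquad h_0=H,\quad\beta=\sqrt H,\quad\eta=2\sqrt H.$$

In the game, the opponent chooses between $x$ with reward 1 and $y$ with reward 0. The state $z_0$ earns $1/2$ per step. Here

$$g(\alpha,\alpha')=\min(1+\gamma\alpha,\ \gamma\alpha'),\qquad h_0=H/2,\quad\beta=\eta=1.$$

In both cases $V^*(z_0)=h_0$, $g(\alpha,\alpha)=\gamma\alpha$, and $g(\alpha,\alpha')\le\alpha+\beta$ on $[0,H]^2$. An action of $s$ is *spare* if its targets are $(s,s)$.

*Closing a couple.* Suppose $u$ has an action $(v,z)$ with $V^*(z)\ge h$, where $0\le h\le h_0$. To *close* $(u,v)$, we change a spare action of $v$ into $(u,u)$. Afterwards $\alpha=V^*(v)$ satisfies $\alpha\ge\gamma g(\alpha,h)$. We claim that

$$\alpha\ge h-\eta.\tag{1}$$

In the MDP, $1-\gamma^2\le2/H$ gives $\alpha\ge(1-p)\alpha+ph-2$, so $\alpha\ge h-2/p$. In the game, either $\alpha\ge\gamma^2h$ or $\alpha\ge\gamma+\gamma^2\alpha$. The second case gives $\alpha\ge\gamma/(1-\gamma^2)\ge\gamma H/2\ge\gamma^2h$ as well. Since $\gamma^2h\ge h-1$, this proves (1).

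*The invariant.* We maintain disjoint couples, each contained in a region. States in no couple are *retired*. Their actions have only retired targets and are never changed again, so their values are final. A couple $(u,v)$ of depth $d$ satisfies the following conditions.

- One distinguished action of $u$ has targets $(v,z)$, where $z$ is retired and $V^*(z)\ge h_0-d\eta$.
- Every other action of $u$ or $v$ is spare, or has two retired targets and value at most $d\beta$.
- Each of $u$ and $v$ has at least $k+1-d$ spare actions.

The second condition gives $V^*(v)\le\max(\gamma V^*(v),d\beta)$, and hence $V^*(v)\le d\beta$. We also require that the sum of $2^d$ in each region be at most $2^k$, so that $d\le k$. Initially there are $2^k$ couples of depth 0 with $z=z_0$, and all their other actions are spare.

*A split.* When a region $X$ is split in two, we keep the couples that lie on one side. We classify the others by depth and by the side of $u$. Consider a class of $t$ couples of depth $d$. If $t\le3$, we retire them all. Otherwise we proceed as follows.

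1. Retire the first couple $(u_1,v_1)$ unchanged, so that $V^*(v_1)\le d\beta$.
2. Close the second couple $(u_2,v_2)$ and retire it. By (1), $V^*(v_2)\ge h_0-(d+1)\eta$. If $t$ is odd, retire a third couple.
3. In each remaining couple $(u,v)$, change the distinguished action from $(v,z)$ to $(v_1,z)$. It now has retired targets and value at most $(d+1)\beta$.
4. Pair the remaining states $u$ among themselves, and the remaining states $v$ among themselves. In each new pair $(s,s')$, change a spare action of $s$ into the distinguished action $(s',v_2)$.

All these changes are redirections inside $X$. The new pairs are couples of depth $d+1$. Each side receives at most $t/2$ of them, which preserves the bound on the sum of $2^d$. The total number of couples falls by at most 3 per class, and thus by at most $6(k+1)$ per split.

*The last partition.* We run this adversary as in Theorem 1. The last partition with $K\le2^k/(6k+7)$ regions carries at least $2^k-6(k+1)(K-1)>K$ couples. Two of them share a region, and we close one. That region then contains values that differ by at least $h_0-(k+1)\eta-k\beta$. This equals $H-(3k+2)\sqrt H$ in the MDP and $H/2-(2k+1)$ in the game. Both exceed $H/4$ under the stated assumptions. □

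## Proposed Algorithms

We begin with a simple rule for all models, which learns one bit per state at each backup.

**Proposition 3.** *For $0<\epsilon<H$, there is a progressive algorithm that reaches an $\epsilon$-accurate partition with at most $2^{\lceil2H\ln(H/\epsilon)\rceil}$ regions on every MDP and every deterministic game.*

*Proof.* Maintain a piecewise constant $V$ and a number $w$ with $V\le V^*\le V+w$, starting from $V=0$ and $w=H$. Then $\mathcal T^*V\le V^*\le\mathcal T^*V+\gamma w$.

Split each region according to whether $\mathcal T^*V\ge V+w/(2H)$. Where this holds, we can raise $V$ by $w/(2H)$. Elsewhere, $V^*\le V+w/(2H)+\gamma w$. In both cases the invariant holds with $w$ replaced by $w(1-1/(2H))$. Each step at most doubles the number of regions, and $w\le\epsilon$ after the stated number of steps. □

**Formulation** For deterministic MDPs, we can reduce $w$ by a fraction of order $1/\sqrt H$ while splitting each region into at most $H$ parts. Assume $H\ge9$ and set

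$$m=\lfloor(\sqrt H-1)/2\rfloor,\qquad\lambda=4m.$$

Then $m\ge\sqrt H/5$ and $\lambda(m+1)<H$.

We maintain a piecewise constant function $U$ and a number $w$ such that

$$\mathcal T^*U\le U\qquad\text{and}\qquad U-V^*\le w.\tag{2}$$

Each action has a cost $c(s,a)=U(s)-R(s,a)-\gamma U(f(s,a))$, which is nonnegative by (2). Given a unit $\tau$, its *length* is $n(s,a)=\lfloor c(s,a)/\tau\rfloor$. Actions of length 0 are *free*. One phase computes two labels.

- The label $\rho(s)$ is the largest $j\le\lambda$ such that some walk of $j$ free actions starts at $s$. A state with $\rho(s)=\lambda$ is *long*.
- The label $\delta(s)$ is the least total length of a walk from $s$ to a long state, capped at $m$. It equals $m$ if there is no such walk.

States close to a long state have a value close to $U$. At the other states, $U$ can be lowered. Below, *splitting by $X$* replaces each region by its nonempty intersections with $X$ and with the complement of $X$.

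```
Algorithm 1: Scaling Disaggregation
Input: a deterministic MDP with H ≥ 9, a precision 0 < ε < H
Output: a function U and a partition P
1: P := {S},  U := H,  w := H
2: while w > ε do
3:     τ := the largest 2^i (i any integer) with 2^i ≤ w/(2H)
4:     compute the lengths n(s,a)
5:     (ρ, δ) := SplitRegions(n)
6:     U := U − (τ/3)(δ + 1 − ρ/λ)
7:     w := w − mτ/3
8: end while
9: return (U, P)
```

```
Algorithm 2: SplitRegions (all states start without labels)
1: for j = 0, ..., λ−1 do
2:     X := states with no ρ-label whose free actions
            all lead to states with a ρ-label
3:     split by X and set ρ := j on X
4: set ρ := λ and δ := 0 on the remaining states
5: for i = 1, ..., m−1 do
6:     for j = 0, ..., λ−1 do
7:         X := states s with ρ(s) = j and no δ-label that have an
                action a such that f(s,a) has a δ-label
                and n(s,a) + δ(f(s,a)) ≤ i
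8:         split by X and set δ := i on X
9: set δ := m on the remaining states
```

**Convergence Property** The following bound does not depend on the numbers of states and actions.

**Theorem 3** (Upper Bound for Deterministic Transitions). *Let $H\ge9$ and $0<\epsilon<H$. On every deterministic MDP, Algorithm 1 is progressive and returns a piecewise constant $U$ with $V^*\le U\le V^*+\epsilon$. It runs at most $J=\lceil60\sqrt H\ln(H/\epsilon)\rceil$ phases and creates at most $H^J$ regions.*

The proof checks that a phase computes the labels, preserves both parts of (2), and shrinks $w$.

*Proof.* Invariant (2) holds initially. Fix a phase and write $s'=f(s,a)$. The definitions of the labels give

$$\delta(s)\le n(s,a)+\delta(s'),\tag{3}$$

$$\rho(s')<\rho(s)\quad\text{if $a$ is free and $s$ is not long.}\tag{4}$$

By (4), $\delta(s)=0$ exactly when $s$ is long.

*The labels are correct.* For $j<\lambda$, we have $\rho(s)\le j$ exactly when every free action of $s$ leads to a state with $\rho\le j-1$. The first loop of Algorithm 2 therefore computes $\rho$.

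We show by induction that iteration $(i,j)$ of the second loop labels exactly the states with $(\delta,\rho)=(i,j)$. For such a state, the first action of a shortest walk satisfies $n(s,a)+\delta(s')=i$. Either $\delta(s')<i$, or the action is free and $\rho(s')<j$ by (4). In both cases $s'$ is already labelled, so $s$ is selected. Conversely, a selected state has $\delta\le i$ by (3), and $\delta\ge i$ because it was not labelled earlier.

The function $U$ and the labels already assigned are constant on the current regions. Every test therefore needs only the region of $f(s,a)$, and the algorithm is progressive. The pair $(\rho,\delta)$ takes at most $\lambda m+1\le H$ values, so a phase multiplies the number of regions by at most $H$.

*The first part of (2) is preserved.* Let $D=\frac\tau3(\delta+1-\rho/\lambda)$, which is nonnegative. The inequality $\mathcal T^*(U-D)\le U-D$ is equivalent to

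$$D(s)\le c(s,a)+\gamma D(s')\quad\text{for all }s,a.\tag{5}$$

If $s$ is long, then $D(s)=0$ and (5) holds. Suppose $s$ is not long. For a free action, (3) and (4) give $D(s)\le D(s')-\tau/(3\lambda)$. For an action of length $n\ge1$, (3) gives

$$D(s)-D(s')\le\frac\tau3(n+1)\le n\tau-\frac\tau3\le c(s,a)-\frac\tau3.$$

In both cases $D(s)\le c(s,a)+D(s')-\tau/(3\lambda)$. This implies (5), because

$$(1-\gamma)D(s')\le\frac{\tau(m+1)}{3H}\le\frac\tau{3\lambda}.$$

*The second part of (2) is preserved.* Put $G=U-V^*-\tau H$ and $B=w-\tau H$. Then $G\le B$ and $B\ge\tau H$. From $V^*(s)\ge R(s,a)+\gamma V^*(s')$ and $H=1+\gamma H$, we obtain

$$G(s)\le c(s,a)-\tau+\gamma G(s')\le\tau\,n(s,a)+\gamma G(s').\tag{6}$$

Applying (6) along $\lambda$ free actions shows that $G\le\gamma^\lambda B$ at long states. If $\delta(s)<m$, applying it along a shortest walk to a long state gives $G(s)\le m\tau+\gamma^\lambda B$.

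Since $\lambda\le H$, we have $1-\gamma^\lambda\ge1-e^{-\lambda/H}\ge\lambda/(2H)$. Hence $\gamma^\lambda B\le B-2m\tau$, and

$$U(s)-V^*(s)\le w-m\tau\quad\text{whenever }\delta(s)<m.$$

If $\delta(s)=m$, then $D(s)\ge m\tau/3$. At every state we thus have $U-D-V^*\le w-m\tau/3$, as required.

*The number of phases.* Since $\tau>w/(4H)$ and $m\ge\sqrt H/5$, each phase multiplies $w$ by at most $1-1/(60\sqrt H)$. After at most $J$ phases $w\le\epsilon$, and (2) gives $V^*\le U\le V^*+\epsilon$. □

## Complexity Analysis

For a class of models, let $N(H)$ be the least number such that some progressive algorithm reaches an $H/4$-accurate partition with at most $N(H)$ regions on every model of horizon $H$ in the class. We apply Theorem 1 with $k=\lfloor\sqrt H/2\rfloor-2$ and the second case of Theorem 2 with $k=\lfloor H/8\rfloor-1$. Together with Theorem 3 and Proposition 3, this gives the following bounds on $\log_2N(H)$.

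| Models | Lower bound | Upper bound |
|---|---|---|
| Deterministic MDPs | $\sqrt H/2-O(\log H)$ | $O(\sqrt H\log H)$ |
| All MDPs | $\sqrt H/2-O(\log H)$ | $O(H)$ |
| Deterministic games | $H/8-O(\log H)$ | $O(H)$ |

The lower bounds also hold for any smaller $\epsilon$. If $\epsilon\ge H^{-O(1)}$, the upper bounds grow by only a factor $O(\log H)$.

We finally count the merge steps needed to avoid this exponential growth.

**Corollary 2** (Number of Merge Steps). *Consider aggregation algorithms that reach an $H/4$-accurate partition on every deterministic MDP of horizon $H$.*

1. *If such an algorithm uses at most $M$ merge steps and at most $K$ regions at any time, then $(M+1)\log_2K\ge\sqrt H/2-O(\log H)$. In particular, $K=H^{O(1)}$ requires $M=\Omega(\sqrt H/\log H)$.*
2. *There is such an algorithm with $O(\sqrt H)$ merge steps and $O(H^{5/2})$ regions at any time.*

*Proof.* 1. Simulate the algorithm while keeping the common refinement of all its partitions so far. The simulation is progressive, and it recovers each $T\cdot\phi_t$ by summing columns. The common refinement is determined by the current partition and by the last partition before each merge step. It therefore has at most $K^{M+1}$ regions. It is accurate whenever the current partition is, so $K^{M+1}\ge N(H)$.

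2. Run Algorithm 1 with $\epsilon=H/4$, and after each phase merge the regions on which $U$ has the same value. The proof of Theorem 3 only needs $U$ to be constant on regions at the start of a phase, so it still applies.

The successive units $\tau$ are nonincreasing powers of two, all greater than $1/16$. Thus $H-U$ is an integer multiple of $\tau/(3\lambda)$ for the latest $\tau$, and it lies in $[0,H]$. It takes at most $48\lambda H+1=O(H^{3/2})$ values. The next phase multiplies the number of regions by at most $H$. □

## Conclusion

A small value abstraction always exists, but an algorithm that sees transitions only through its regions cannot always reach one by splitting alone. For deterministic MDPs and constant relative accuracy, the logarithm of the required number of regions is $\sqrt H$ up to a logarithmic factor. About $\sqrt H$ merge steps bring the number of regions back to a polynomial. These are worst-case results, so they are compatible with the good behavior reported on benchmark models. They suggest adding occasional merges to progressive methods as a safeguard.

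We have not determined the exponent for stochastic MDPs, which lies between $\sqrt H$ and $H$. Our lower bounds also use several actions per state, so the case of policy evaluation remains open.
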